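\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Self-Distillation under Label Noise:\\ A Short Proof of the Accuracy Threshold via Pairwise Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeong and Chung that determines how much label noise multi-round self-distillation can correct in multi-class linear probing. The known proof diagonalizes the feature Gram matrix, computes every output in closed form, and compares coordinates in seven cases. We follow only the difference between two class scores. Summing, averaging and subtracting the scalar equation for this difference gives a single inequality. That inequality is the sufficient condition for 100\% accuracy, and its equality case is the converse. The argument uses no eigenvectors, keeps the original hypotheses (including the linearized softmax), and gives the same threshold at every sample size. It also covers features that change between rounds and symmetric noise that crosses superclasses.
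\end{abstract}

\section{Introduction}

In knowledge distillation, one model is fitted to the predicted class probabilities of another \citep{hinton}. Self-distillation is the case in which both models have the same architecture. The student receives no new data and no extra capacity, yet it is often more accurate than its teacher, and repeating the procedure can help further \citep{furlanello}.

\citet{jeong} explained this gain for a linear classifier trained on fixed features with noisy labels. They showed that, once the softmax is linearized, each round averages labels over correlated instances. Their main result (their Theorem~4.1) is a sharp threshold for block-structured feature correlations. The $t$-th model corrects all wrong labels when, in every class, the frequency of the true label exceeds that of each other label by more than an explicit amount. This amount decays geometrically in $t$, and a smaller gap leaves some labels uncorrected.

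Their proof finds the entire output vector of every instance through a spectral decomposition. Much of what it computes, including the superclass sizes and the superclass eigenvalues, is absent from the threshold. This suggests a question: \textbf{can the threshold be derived without computing the outputs?}

\paragraph{Our Contributions}
We show that it can.
\begin{itemize}
\item A Single Margin Inequality: We bound the lead of the true class over any competitor directly from the optimality condition (Lemma~\ref{lem:margin}). One bound serves clean and noisy instances, and competitors inside and outside the superclass.
\item A Short Proof of the Threshold: The bound and its equality case give the two directions of the theorem (Theorem~\ref{thm:main}). The proof invokes no earlier result.
\item Extensions by the Same Argument: The same equations handle unseen inputs, evolving features, and symmetric noise across superclasses, which the original hypothesis excludes (Section~\ref{sec:ext}).
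\end{itemize}

\paragraph{Related Works}
The model, the theorem and the label-averaging interpretation are due to \citet{jeong}, and theirs is the only earlier proof that we know. The linearization goes back to \citet{hinton}. The closest predecessor is \citet{das}, who treated one round of binary self-distillation with equicorrelated features. They also showed that the student's predictions vary less than the teacher's, which anticipates the third step of our lemma. \citet{dang} recently studied mixtures of teacher and student predictions in binary logistic regression, and \citet{takanami} studied repeated rounds on binary Gaussian mixtures. For regression, the spectral view of repeated self-distillation was developed by \citet{mobahi}; see also \citet{pareek} and \citet{lecoiu}.

Our tools are standard. Pairwise margins are common in multi-class learning \citep{crammer}, including the analysis of propagated noisy labels \citep{zhou}. Separating a group mean from the deviations around it is the basic device of the analysis of variance \citep{scheffe}. What we add is the observation that, after passing to a margin, only the \emph{sign} of the superclass term is needed.

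\section{Preliminaries and Overview of Results}

\paragraph{Notation}
We write $[\mathbf{v}]_k$ and $[\mathbf{A}]_{k,l}$ for entries, $\mathbf{e}(k)$ for the $k$-th standard basis vector, and $\mathbf{1}_K$ for the all-ones vector. For any quantity $z^{(t)}$ indexed by rounds, $\Delta z^{(t)}:=z^{(t-1)}-z^{(t)}$ is its decrease in round $t$.

\subsection{Setting: Linear Probing with Noisy Labels}

The setting and all three assumptions below are those of \citet{jeong}. There are $K\ge2$ classes with $n$ training instances each. Instance $\bx_i$ has feature vector $\phi(\bx_i)$, true label $y_i$ and given label $\hat y_i$. The Gram matrix and the label corruption matrix are
\[
[\bPhi]_{i,j}:=\langle\phi(\bx_i),\phi(\bx_j)\rangle,
\qquad
[\bC]_{k,k'}:=\tfrac1n\,|\{i: y_i=k,\ \hat y_i=k'\}|.
\]
The dataset is \emph{label-noisy} if some given label is wrong, that is, if $\bC\ne\bI$.

Start from $\by_i^{(0)}:=\mathbf{e}(\hat y_i)$. For $t\ge1$, the $t$-th model $\bth^{(t)}$ minimizes
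\[
\frac1{Kn}\sum_{i=1}^{Kn}\mathsf{CE}\big(\by_i^{(t-1)},\,\sigma(\bth^\top\phi(\bx_i))\big)+\frac\lambda2\|\bth\|_F^2,
\]
where $\mathsf{CE}$ is the cross-entropy, $\sigma$ is the softmax and $\lambda>0$. Its output on $\bx_i$ is denoted by $\by_i^{(t)}$, so $t=1$ is the teacher. Setting the gradient to zero gives
\begin{equation}\label{eq:opt}
\bth^{(t)}=\frac1{Kn\lambda}\sum_{j=1}^{Kn}\phi(\bx_j)\big(\Delta\by_j^{(t)}\big)^\top,
\qquad
\by_i^{(t)}=\sigma\big(\bth^{(t)\top}\phi(\bx_i)\big).
\end{equation}
The logits in \eqref{eq:opt} sum to zero. On such vectors the softmax is replaced by its first-order expansion.

\begin{assump}[Linearized softmax]\label{as:lin}
In \eqref{eq:opt}, $\sigma(\mathbf{v})$ is replaced by $(\mathbf{1}_K+\mathbf{v})/K$. Thus, with $\tau:=K^2n\lambda$,
\begin{equation}\label{eq:model}
\by_i^{(t)}=\frac{\mathbf{1}_K}{K}+\frac1\tau\sum_{j=1}^{Kn}[\bPhi]_{i,j}\,\Delta\by_j^{(t)} .
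\end{equation}
\end{assump}
This linear system determines the outputs of each round, because $\tau\bI+\bPhi$ is positive definite.

\begin{assump}[Block correlations]\label{as:gram}
Each class $k$ belongs to a superclass $h(k)$, and for some $1>c>d\ge0$,
\[
[\bPhi]_{i,j}=
\begin{cases}
1,& i=j,\\
c,& i\ne j,\ y_i=y_j,\\
d,& y_i\ne y_j,\ h(y_i)=h(y_j),\\
0,& h(y_i)\ne h(y_j).
\end{cases}
\]
\end{assump}

\begin{assump}[Balanced noise within superclasses]\label{as:noise}
Each label is given to exactly $n$ instances, and $h(\hat y_i)=h(y_i)$ for every $i$.
\end{assump}

An instance is \emph{correctly classified} if its true label scores strictly higher than all others. It is \emph{misclassified} if another label scores strictly higher than the true one. Our conclusions therefore hold under any tie-breaking rule. As in \citet{jeong}, 100\% population accuracy means that all training instances are correctly classified as $n\to\infty$.

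\subsection{Overview of Our Results}

The threshold is expressed through the constants
\begin{equation}\label{eq:const}
a:=1-c,\qquad b:=1-c+n(c-d),\qquad p:=\frac a{\tau+a},\qquad q:=\frac b{\tau+b},
\end{equation}
which \citet{jeong} call $\lambda_{K+1},\lambda_K,\tilde\lambda_{K+1},\tilde\lambda_K$, in that order. Since $0<p<q<1$, the numbers
\[
\eps_t:=\frac1{(q/p)^t-1}=\frac{p^t}{q^t-p^t}\qquad(t\ge1)
\]
are positive and decrease to zero.

\begin{thm}[Informal version of Thm.~\ref{thm:main}]
On a label-noisy dataset, the $t$-th model has 100\% accuracy if every gap $[\bC]_{k,k}-[\bC]_{k,k'}$ with $k\neq k'$ is above $\eps_t$. It does not if some gap is below $\eps_t$.
\end{thm}

The reason is a competition between two rates. In one round, the mean margin of a class is multiplied by $q$ and receives a nonnegative contribution from its superclass. The deviation of an instance from that mean is multiplied by the smaller factor $p$. A positive mean therefore eventually outweighs every deviation. Sections~\ref{sec:margin} and~\ref{sec:noise} contain the complete proof, and the extensions are proved in Appendix~\ref{app:proofs}.

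\section{Pairwise Margins under Multi-Round Self-Distillation}\label{sec:margin}

\begin{lem}\label{lem:margin}
Under Assumptions~\ref{as:lin}--\ref{as:noise}, let $k\ne k'$ and $t\ge1$. Every instance $i$ with $y_i=k$ satisfies
\begin{equation}\label{eq:key}
[\by_i^{(t)}]_k-[\by_i^{(t)}]_{k'}\ \ge\ (q^t-p^t)\big([\bC]_{k,k}-[\bC]_{k,k'}-\eps_t\big),
\end{equation}
with equality if $\hat y_i=k'$.
\end{lem}

\begin{proof}
Let $S:=\{j:h(y_j)=h(k)\}$. Define the margins, their mean over class $k$, and their total over $S$:
\[
m_j^{(t)}:=[\by_j^{(t)}]_k-[\by_j^{(t)}]_{k'},\qquad
\mu^{(t)}:=\frac1n\sum_{j:\,y_j=k}m_j^{(t)},\qquad
M^{(t)}:=\sum_{j\in S}m_j^{(t)}.
\]
Initially $\mu^{(0)}=[\bC]_{k,k}-[\bC]_{k,k'}$. By Assumption~\ref{as:noise}, $M^{(0)}$ is $0$ if $h(k')=h(k)$ and is $n$ otherwise. Taking coordinate $k$ minus coordinate $k'$ in \eqref{eq:model} gives
\begin{equation}\label{eq:margin}
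\tau m_i^{(t)}=a\,\Delta m_i^{(t)}+(c-d)\sum_{j:\,y_j=y_i}\Delta m_j^{(t)}+d\,\Delta M^{(t)}\qquad(i\in S).
\end{equation}

\emph{Sum} \eqref{eq:margin} over $S$ to get $\tau M^{(t)}=(b+d|S|)\,\Delta M^{(t)}$. So $M^{(t)}$ and $\Delta M^{(t)}$ have the same sign ($+$, $-$ or $0$), which must be the sign of their sum $M^{(t-1)}$. By induction, every $\Delta M^{(t)}$ has the sign of $M^{(0)}\ge0$.

\emph{Average} \eqref{eq:margin} over class $k$ to get
\begin{equation}\label{eq:mean}
\tau\mu^{(t)}=b\,\Delta\mu^{(t)}+d\,\Delta M^{(t)}.
\end{equation}
Hence $\mu^{(t)}\ge q\,\mu^{(t-1)}$, with equality if $M^{(0)}=0$.

\emph{Subtract} \eqref{eq:mean} from \eqref{eq:margin}, for $y_i=k$, to get $\tau(m_i^{(t)}-\mu^{(t)})=a\,(\Delta m_i^{(t)}-\Delta\mu^{(t)})$. Hence $m_i^{(t)}-\mu^{(t)}=p\,(m_i^{(t-1)}-\mu^{(t-1)})$.

Iterating these two recursions, adding them, and using $m_i^{(0)}\ge-1$, we obtain
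\begin{equation}\label{eq:chain}
m_i^{(t)}\ \ge\ q^t\mu^{(0)}+p^t\big(m_i^{(0)}-\mu^{(0)}\big)\ \ge\ (q^t-p^t)\,\mu^{(0)}-p^t,
\end{equation}
which is \eqref{eq:key}. If $\hat y_i=k'$, then $m_i^{(0)}=-1$, and $M^{(0)}=0$ because $h(k')=h(k)$. Both inequalities are then equalities.
\end{proof}

\section{The Accuracy Threshold in Label-Noise Scenarios}\label{sec:noise}

We can now read off Theorem~4.1 of \citet{jeong}. They state the converse for round $t-1$; we shift its index to $t$.

\begin{thm}\label{thm:main}
Consider a label-noisy dataset under Assumptions~\ref{as:lin}--\ref{as:noise}, with any $n$, any $\lambda>0$ and any $t\ge1$.
\begin{enumerate}
\item[(i)] The $t$-th model classifies every instance correctly if
\begin{equation}\label{eq:suff}
[\bC]_{k,k}>[\bC]_{k,k'}+\frac1{(q/p)^t-1}\qquad\text{for all }k\ne k'.
\end{equation}
\item[(ii)] Conversely, suppose that some pair $k\ne k'$ satisfies
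\begin{equation}\label{eq:conv}
[\bC]_{k,k}<[\bC]_{k,k'}+\frac1{(q/p)^t-1}.
\end{equation}
Then the $t$-th model misclassifies every instance with $y_i=k$ and $\hat y_i=k'$, and its accuracy is below 100\%.
\end{enumerate}
\end{thm}

In particular, if the smallest gap $\gamma:=\min_{k\ne k'}([\bC]_{k,k}-[\bC]_{k,k'})$ is positive, all labels are corrected once $t>\log(1+1/\gamma)/\log(q/p)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under \eqref{eq:suff}, the right side of \eqref{eq:key} is positive for every pair, which proves (i). Under \eqref{eq:conv} it is negative. By the equality case, every instance with $(y_i,\hat y_i)=(k,k')$ is then misclassified.

These instances form a fraction $[\bC]_{k,k'}/K$ of the data, so (ii) follows unless $[\bC]_{k,k'}=0$. In that case, choose $l$ minimizing $[\bC]_{l,l}$, so that $[\bC]_{l,l}\le[\bC]_{k,k}<\eps_t$. Since $\bC\ne\bI$, some $l'\ne l$ has $[\bC]_{l,l'}>0$. The pair $(l,l')$ satisfies \eqref{eq:conv} and supplies misclassified instances.
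\end{proof}

\begin{rem}[The Population Limit]
The theorem holds for each $n$, so it contains the statement for $n\to\infty$. Explicitly, suppose that $\bC$ and $\eps_t$ converge, with $\lambda$ allowed to depend on $n$. A strict inequality between the limits holds for all large $n$. In case (i), the accuracy is therefore eventually exactly 100\%. In case (ii), if the limit of $\bC$ is not $\bI$, choose the pair as in the proof but using the limiting matrix. Its entry has a positive limit, so the error rate stays bounded away from zero.
\end{rem}

\begin{rem}[Comparison with the Spectral Proof]
The proof of \citet[Appendices I, J.4 and K.1]{jeong} has four stages. It solves \eqref{eq:model} as a matrix power, diagonalizes a class correlation matrix and then $\bPhi$, assembles three families of eigenvectors into a four-term output formula, and examines three types of coordinates for clean instances and four for noisy ones.

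Our three operations reflect the same three levels of structure (superclass, class and instance), but none of those stages is carried out. Passing to a margin removes the uniform term. The sign of $M^{(0)}$ replaces the evaluation of the superclass term. The bound $m_i^{(0)}\ge-1$ replaces the separate treatment of clean and noisy instances. The spectral proof does give the full output vectors, which the threshold does not require.
\end{rem}

\section{Extensions of the Margin Argument}\label{sec:ext}

The following consequences are not needed for Theorem~\ref{thm:main}. The first shows that part (i) remains true when accuracy is measured on unseen inputs. It also shows that part (ii) is specific to training instances, whose own wrong labels influence their predictions.

\begin{cor}[Unseen inputs]\label{cor:unseen}
Under Assumptions~\ref{as:lin}--\ref{as:noise}, let $\bx$ be a new input of class $k$ whose feature correlations with the training instances are $c$, $d$ or $0$, as in Assumption~\ref{as:gram}. If $[\bC]_{k,k}>[\bC]_{k,k'}$ for all $k'\ne k$, then every model $t\ge1$ classifies $\bx$ correctly.
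\end{cor}

The second recovers Corollary~C.1 of \citet{jeong}, proved there by a separate induction on matrix products, together with its converse.

\begin{cor}[Evolving features]\label{cor:evolve}
Let round $s$ use its own parameters $1>c_s>d_s\ge0$ and $\lambda_s>0$, and define $p_s,q_s$ from them by \eqref{eq:const}. Then Theorem~\ref{thm:main} holds with $(q/p)^t$ replaced by $\prod_{s=1}^t q_s/p_s$.
\end{cor}

The third concerns symmetric corruption. This noise model appears in the experiments of \citet{jeong}, but it violates Assumption~\ref{as:noise} whenever there is more than one superclass.

\begin{cor}[Symmetric noise]\label{cor:sym}
Under Assumptions~\ref{as:lin} and~\ref{as:gram}, let $\bC$ have diagonal entries $1-\eta$ and off-diagonal entries $\eta/(K-1)$, with $\eta>0$. The $t$-th model classifies every instance correctly if
\[
\eta<(1-1/K)(1-\eps_t).
\]
If the reverse strict inequality holds and some superclass contains at least two classes, its accuracy is below 100\%.
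\end{cor}

\section{Conclusion}

The noise threshold for multi-round self-distillation follows from one scalar equation for the margin between two labels. Summing the equation shows that the superclass never lowers the margin, averaging it gives the rate $q$, and subtracting the average gives the rate $p$. The resulting bound is attained by the mislabeled instances, so it proves both directions of the theorem. Appendix~\ref{app:limits} records the scope of the argument.

\appendix

\section{Limitations}\label{app:limits}

Like the original theorem, Theorem~\ref{thm:main} concerns the linearized softmax and an exactly block-structured Gram matrix. We make no claim about the exact softmax or about perturbed correlations. The partial-label student of \citet{jeong} is a different training procedure, the subject of their Theorem~5.1, and is not treated here.

\section{Proofs of Corollaries~\ref{cor:unseen}, \ref{cor:evolve} and~\ref{cor:sym}}\label{app:proofs}

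We use the notation from the proof of Lemma~\ref{lem:margin}.

\subsection{Proof of Corollary~\ref{cor:unseen}}

Let $m$ be the margin of $k$ over $k'$ at $\bx$ in round $t$. By \eqref{eq:opt} and Assumption~\ref{as:lin},
\[
\tau m=(b-a)\,\Delta\mu^{(t)}+d\,\Delta M^{(t)}
\ \ge\ \frac{b-a}{b}\big(b\,\Delta\mu^{(t)}+d\,\Delta M^{(t)}\big)
=\frac{b-a}{b}\,\tau\mu^{(t)},
\]
where we used $d\,\Delta M^{(t)}\ge0$ and then \eqref{eq:mean}. Since $\mu^{(t)}\ge q^t\mu^{(0)}>0$, we get $m>0$. \qed

\subsection{Proof of Corollary~\ref{cor:evolve}}

Each of the three steps involves only the parameters of the current round. They give $\mu^{(s)}\ge q_s\mu^{(s-1)}$, with the same equality case, and $m_i^{(s)}-\mu^{(s)}=p_s(m_i^{(s-1)}-\mu^{(s-1)})$. Thus \eqref{eq:chain} holds with $p^t$ and $q^t$ replaced by $\prod_{s\le t}p_s$ and $\prod_{s\le t}q_s$. The proof of Theorem~\ref{thm:main} is unchanged. \qed

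\subsection{Proof of Corollary~\ref{cor:sym}}

Assumption~\ref{as:noise} was used only to determine the sign of $M^{(0)}$. Without it, \eqref{eq:key} still holds whenever $M^{(0)}\ge0$, with equality if $M^{(0)}=0$ and $\hat y_i=k'$.

Under symmetric noise every gap equals $\gamma=1-K\eta/(K-1)$. Counting the given labels in $S$ yields $M^{(0)}=0$ if $h(k')=h(k)$, and $M^{(0)}=n\gamma$ otherwise. The stated condition on $\eta$ is equivalent to $\gamma>\eps_t$. When it holds, $M^{(0)}\ge0$ for every pair, and \eqref{eq:key} makes every margin positive. When $\gamma<\eps_t$, take $k\ne k'$ in one superclass. Instances with $(y_i,\hat y_i)=(k,k')$ exist because $\eta>0$, and the equality case shows that they are misclassified. \qed

\end{document}
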